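# Learning the Best Inventory Policy Under Adversarial and Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer with many candidate replenishment policies would like to do as well as the best one. This is difficult because each policy would have accumulated its own inventory, and stockouts hide the demand needed to reconstruct that inventory. We study this problem for arbitrary sequences of contexts and demands, with lead time $L$, capacity $D$, holding cost $h$, lost-sales penalty $b$ and sell-out time $\tau$. For $N$ policies that benefit from extra demand, a deterministic algorithm attains regret of order
$$D\sqrt{\min\{h,\,b/(L+1)\}\,(b+h\tau)\,T\log N}$$
over a long horizon $T$. This rate is minimax optimal in every parameter when $\tau\ge 2(L+1)$. It covers all contextual order-up-to policies at zero lead time, and base-stock policies at every lead time. If lost sales are observed, it covers all policies. When contextual targets, lead times and censoring are all present, we prove that no bound $\mathrm{poly}(L,\tau,\log N)\,T^{1-\gamma}$ with $\gamma>0$ is possible.

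## 1 Introduction

Replenishment targets are commonly computed from features such as forecasts, promotions and the calendar. Learning guarantees for such policies rely on a stochastic model of demand [Ding et al., 2024; Z. Han et al., 2026]. Guarantees for arbitrary demand assume immediate delivery and compare with a fixed or slowly moving stock level [Hihat et al., 2023; Ichikawa et al., 2026; Pineci and Xu, 2026]. To our knowledge, two questions have remained open for arbitrary censored demand with carryover. Can one compete with the best feature-based policy? Can one compete with even the best constant base-stock level when the lead time is positive?

We answer both questions affirmatively, and we show that the two answers cannot be combined. We consider one product over $T$ periods. The firm sees a context, places an order, and observes only its sales. Its cost is compared with the cost that each candidate policy would have incurred if it had been run from the first period.

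There are three obstacles. First, the firm cannot compute the inventory of a policy that it did not run. Second, stock cannot be returned, so a change of policy may require an infeasible negative order. Finally, a lost-sales system with a lead time need not forget its past, so arguments based on mixing are unavailable.

Our starting point is an idea of Z. Han, Ding and Zhang [2026]. Extending Huh and Rusmevichientong [2009], they bound the excess of inventory over a context-dependent target by the waiting time in a queue. We apply this idea to a moving average of whole policies, and we make the queue part of the algorithm. Its service times measure only the change in the weights of the policies. The targets themselves may jump arbitrarily.

| Paper | Demand | Contextual benchmark | Lead time | Censored | Regret |
|---|---|---|---|---|---|
| Ding et al. [2024] | Stochastic | Yes | $0$ | Yes | $\sqrt T$ |
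| Agrawal and Jia [2022] | I.i.d. | No | Any | Yes | $(L+1)\sqrt T$ |
| Ichikawa et al. [2026] | Arbitrary | No | $0$ | Yes | $\sqrt{\tau T}$ |
| **Theorem 4.1** | Arbitrary | Yes | $0$ | Yes | $\sqrt{\tau T\log N}$ |
| **Corollary 4.1** | Arbitrary | No | Any | Yes | $\sqrt{\tau T/(L+1)}$ |
| **Theorem 4.1** | Arbitrary | Yes | Any | No | $\sqrt{\tau T\log N/(L+1)}$ |
| **Theorem 4.3** | Arbitrary | Yes | $T^{o(1)}$ | Yes | At least $T^{1-o(1)}$ |

*Table 1: Leading terms of the regret against order-up-to policies with carryover. Cost parameters, capacity and factors of $\log T$ are suppressed.*

We make three contributions.

1. **Feasible Averaging of Policies.** A single queue turns any changing average of policies into feasible orders. The extra cost is proportional to the movement of the weights, with a factor that does not depend on the lead time (Proposition 4.2).
2. **Minimax Regret.** We determine the optimal regret up to an absolute constant (Theorems 4.1 and 4.2). For policies that benefit from extra demand, censoring does not change the rate.
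3. **A Limit of Learnability.** Any two of contextual targets, lead times and censoring permit $\sqrt T$ regret. The three together can force nearly linear regret (Theorem 4.3).

### 1.1 Related Work

**Contextual inventory control.** Ding et al. [2024] give gradient methods for stochastic demand with features. Z. Han et al. [2026] also set prices, and compare with a myopic benchmark. Hihat and Fermanian [2024] tune feature-based base-stock policies online in systems with lead times and evaluate their method numerically. We know of no regret bound for that setting.

**Adversarial demand.** Lugosi et al. [2024] treat the censored newsvendor without carryover, and Hihat et al. [2023] allow carryover. Ichikawa et al. [2026] obtain near-optimal bounds in terms of the sell-out time. Pineci and Xu [2026] treat general convex capacity sets. The last three papers allow several products and general convex losses, which we do not. However, they assume zero lead time. The dynamic bounds in this line grow with the path length of the comparator, which is typically of order $T$ for a contextual target.

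**Lead times.** Zhang et al. [2020] and Agrawal and Jia [2022] learn the best base-stock level under i.i.d. demand. Amiri et al. [2026] study dynamic regret under piecewise stationary demand. Their lost-sales bounds with a lead time are of order $T^{2/3}$ in the horizon.

**Experts and optimism.** We use the small-loss analysis of exponential weights [Freund and Schapire, 1997]. Paying for the movement of the weights in order to follow experts that have a state goes back to Blum and Burch [2000], and to Geulen et al. [2010] for buffers with full feedback. Feige et al. [2017] show that general stateful policies are hard to compete with under bandit feedback. Optimism through an upward-biased distribution appears, for stochastic problems, in Agarwal et al. [2024] and Y. Han et al. [2026]. Our imputation rule is a pathwise form of that idea.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Bold letters are vectors with one coordinate per policy. Unless stated otherwise, quantities with a nonpositive time index are zero.

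## 2 Basic Setting

A firm stocks one divisible product, starting with nothing on hand or on order. An *instance* is a sequence of contexts $x_t$ and demands $d_t\ge0$ for $t\in[T]$. The constants $h,b,D>0$ and the integer $L\ge0$ are known.

**Decision dynamics.** Period $t$ proceeds as follows.

1. The firm observes $x_t$ and orders $q_t\ge0$.
2. The order $q_{t-L}$ arrives, so the stock on hand is $y_t=I_{t-1}+q_{t-L}$.
3. The firm observes the sales $o_t=\min\{y_t,d_t\}$ and carries over $I_t=y_t-o_t$.
4. It incurs the cost $hI_t+b(d_t-o_t)$.

Let $Y_t=\sum_{r\le t}q_r$ and $Z_t=\sum_{r\le t}o_r$. The inventory position is $P_t=Y_t-Z_{t-1}$ after ordering and $E_t=Y_t-Z_t$ at the end of the period. Orders are *admissible* if $P_t\le D$ for all $t$. Every admissible trajectory satisfies
$$Z_t=\min\{Z_{t-1}+d_t,\;Y_{t-L}\},\tag{1}$$
$$Z_t\le Z_{t-1}+y_t=Y_{t-L}\le Z_{t-L-1}+D.\tag{2}$$
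In particular, at most $D$ units are sold in any $L+1$ consecutive periods.

**Policy benchmark.** A *policy* maps the contexts so far and its own past sales to an admissible order. The firm's orders must also be admissible. Dropping the common term $b\sum_t d_t$, the cost of running a policy $\pi$ is
$$V(\pi;d)=h\sum_{t=1}^T I_t-bZ_T .$$
This expression also makes sense when some demands equal $+\infty$. The regret against a class $\Pi$ is
$$\mathcal R(T)=V(\mathrm{firm};d)-\inf_{\pi\in\Pi}V(\pi;d).$$

We use two families of policies. In both, $g_t\in[0,D]$ and $u_t\ge0$ are arbitrary functions of $x_1,\dots,x_t$.

- A *contextual order-up-to policy* orders $q_t=(g_t-E_{t-1})^+$. It is a *base-stock policy* if $g_t$ is constant.
- A *forecast-plus-sales policy* orders $q_t=u_t+\alpha o_{t-1}$ for a fixed $\alpha\in[0,1]$, truncated if necessary to respect the capacity.

**Assumptions.** Our only condition on demand is a sell-out condition, as in Ichikawa et al. [2026].

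**Assumption 1.** The total demand in any $\tau$ consecutive periods of $[T]$ is at least $D$.

We write
$$\kappa=\min\Big\{h,\frac b{L+1}\Big\},\qquad c=b+h\tau .$$
A policy $\pi$ is *monotone* at an instance if $V(\pi;d')\le V(\pi;d)$ whenever $d_t\le d'_t\le\infty$ for all $t$, with the contexts held fixed.

**Proposition 1.**

(i) If $L=0$, every contextual order-up-to policy is monotone at every instance.

(ii) For any $L$, a forecast-plus-sales policy is monotone at every instance on which its orders are not truncated. In particular, base-stock policies are always monotone.

*Proof.* Primes denote quantities under $d'\ge d$.

(i) We have $I_t=(\max\{g_t,I_{t-1}\}-d_t)^+$, so $I'_t\le I_t$ by induction. Hence $q'_t\ge q_t$ for all $t$, and $Z'_T=Y'_T-I'_T\ge Z_T$.

(ii) Run the rule without truncation under both sequences. With $U_t=\sum_{r\le t}u_r$ we have $Y_t=U_t+\alpha Z_{t-1}$, so (1) gives $Z'_t\ge Z_t$ by induction. Since $P_t=U_t-(1-\alpha)Z_{t-1}$, we get $P'_t\le P_t\le D$. Thus no truncation is needed under $d'$ either. Finally,
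$$V=h\sum_{t=1}^T\big(U_{t-L}+\alpha Z_{t-L-1}-Z_t\big)-bZ_T,$$
and each $Z_t$ has a nonpositive total coefficient.

A base-stock policy with level $g$ is the case $\alpha=1$, $u_1=g$ and $u_t=0$ for $t>1$. ∎

## 3 Algorithm Design

Let $|\Pi|=N$. We append two reference policies: the base-stock policy $\top$ with level $D$, and the policy $\bot$ that never orders. The algorithm simulates all $M=N+2$ policies. Superscripts and bold letters always refer to these simulations.

To handle *censoring*, the algorithm treats demand as infinite whenever the firm sells out. This leaves the firm's own trajectory unchanged, and it can only lower the cost of a monotone policy. The simulated inventories may be far from the true counterfactual ones, but we never need them to be close.

To handle *infeasibility*, the algorithm records a debt $s_t$ whenever the weights move. It repays the debt by withholding orders. The unpaid debt $B_t$ is the waiting time in a queue with service times $s_t$, whose interarrival times are the recommended orders.

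The weights are updated with a loss that measures sales against the policy $\top$:
$$\Delta^i_t=Z^\top_t-Z^i_t,\qquad \Gamma^i_t=\min_{t-L\le r\le t}\Delta^i_r,\qquad \ell^i_t=hI^i_t+b\,(\Gamma^i_t-\Gamma^i_{t-1}).\tag{3}$$
The running minimum makes the loss nonnegative, which leads to the sharp factor $\kappa$.

**Algorithm 1: Policy Averaging with an Order Queue**

**Input:** the $M$ policies and a learning rate $\eta$. Set $B_0=0$, and let $\mathbf w_t$ be uniform for $t\le1$.

For $t=1,\dots,T$:

1. Observe $x_t$ and compute the simulated orders $\mathbf q_t$.
2. Set $\bar q_t=\langle\mathbf w_t,\mathbf q_t\rangle$ and $s_t=\frac D2\|\mathbf w_t-\mathbf w_{t-1}\|_1$.
3. Order $q_t=(\bar q_t-s_t-B_{t-1})^+$, and set $B_t=(B_{t-1}+s_t-\bar q_t)^+$.
4. Observe $o_t$. Set $\tilde d_t=o_t$ if $I_t>0$, and $\tilde d_t=\infty$ otherwise. If lost sales are observed, set $\tilde d_t=d_t$ instead.
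5. Advance every simulation with demand $\tilde d_t$, and compute $\boldsymbol\ell_t$ from (3).
6. Set $w^i_{t+1}\propto w^i_t\exp(-\eta\ell^i_t)$.

Under either kind of feedback, $\tilde d\ge d$ and $I_t=(y_t-\tilde d_t)^+$. In particular, $\tilde d$ satisfies Assumption 1.

## 4 Regret Analysis

Section 4.1 determines the minimax regret against monotone policies. Section 4.2 shows that monotonicity cannot be dropped under censoring, even for order-up-to policies.

### 4.1 Monotone Policies

**Theorem 4.1.** Suppose Assumption 1 holds and $0<\eta\le 1/((h+b)D)$. The orders of Algorithm 1 are admissible. For every $\pi\in\Pi$ that is monotone at the instance,
$$V(\mathrm{firm};d)-V(\pi;d)\le\frac{\log M}\eta+7\eta\,\kappa cD^2T+8cD\log M.\tag{4}$$
For $\eta=\min\big\{1/(cD),\sqrt{\log M/(7\kappa cD^2T)}\big\}$, the right side is at most
$$6D\sqrt{\kappa\,c\,T\log M}+9cD\log M .$$
If lost sales are observed, the same bounds hold for every $\pi\in\Pi$.

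The algorithm is deterministic and the bound holds for every instance. It therefore also applies to the sequence produced by an adaptive adversary. The value of $\tau$ is used only to tune $\eta$. By (4), tuning as if $\tau=1$ loses at most a factor of order $\sqrt\tau$.

The proof has three steps. We compare the firm's inventory with the weighted average, convert this into a comparison of costs, and then analyze the weights.

Let $S=\sum_{t\le T}s_t$. For every $\mathbf a\in[0,D]^M$,
$$|\langle\mathbf w_t-\mathbf w_{t-1},\mathbf a\rangle|\le s_t.\tag{5}$$
If $\mathbf a_t\in[0,D]^M$ and $\mathbf a_0=0$, summation by parts therefore gives
$$\Big|\sum_{t=1}^T\langle\mathbf w_t,\mathbf a_t-\mathbf a_{t-1}\rangle-\langle\mathbf w_T,\mathbf a_T\rangle\Big|\le S.\tag{6}$$
The next two propositions hold for any rule for updating the weights.

**Proposition 4.1.** For every $t\in[T]$,
$$P_t\le D,\qquad I_t\le\langle\mathbf w_{t-L},\mathbf I_t\rangle+B_{t-L},\qquad E_t\le\langle\mathbf w_t,\mathbf E_t\rangle+B_t.$$

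*Proof.* Step 3 of the algorithm gives
$$q_r=\bar q_r-s_r+B_r-B_{r-1},\qquad q_rB_r=0.\tag{7}$$
By (5) and (7), for every real $a$ and every $\mathbf a\in[0,D]^M$,
$$a\le\langle\mathbf w_{r-1},\mathbf a\rangle+B_{r-1}\quad\Longrightarrow\quad a+q_r\le\langle\mathbf w_r,\mathbf a+\mathbf q_r\rangle+B_r.\tag{8}$$
This implication is trivial for $r\le0$.

We prove the bound on $I_t$ by induction from $t=0$. Apply (8) with $r=t-L$ to the bound on $I_{t-1}$. This gives
$$y_t\le\langle\mathbf w_{t-L},\mathbf y_t\rangle+B_{t-L}.$$
The map $y\mapsto(y-\tilde d_t)^+$ is nondecreasing, $1$-Lipschitz and convex. Jensen's inequality therefore gives the bound on $I_t$.

Next apply (8) for $r=t-L+1,\dots,t$, starting once from the bound on $I_t$ and once from the bound on $y_t$. All intermediate vectors lie in $[0,D]^M$ because the simulated policies are admissible. We obtain the bound on $E_t$, and also
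$$P_t\le\langle\mathbf w_t,\mathbf P_t\rangle+B_t\le D+B_t.$$
If $q_t>0$, then $B_t=0$ and so $P_t\le D$. If $q_t=0$, then $P_t\le P_{t-1}$. Hence $P_t\le D$ by induction. ∎

The queue may grow for a long time while no orders are placed. This is harmless, because the shelf empties during such a stretch.

**Proposition 4.2.** Under Assumption 1,
$$V(\mathrm{firm};d)\le\sum_{t=1}^T\langle\mathbf w_t,\,h\mathbf I_t-b\,\mathbf o_t\rangle+2cS.$$

*Proof.* *Sales.* Summing (7) gives $Y_T=\sum_t\bar q_t-S+B_T$. Since $\mathbf q_t=\mathbf o_t+\mathbf E_t-\mathbf E_{t-1}$, inequality (6) gives
$$\sum_t\bar q_t\ge\sum_t\langle\mathbf w_t,\mathbf o_t\rangle+\langle\mathbf w_T,\mathbf E_T\rangle-S.$$
Using $Z_T=Y_T-E_T$ and Proposition 4.1, we obtain
$$Z_T\ge\sum_t\langle\mathbf w_t,\mathbf o_t\rangle-2S.\tag{9}$$

*The queue.* We claim that
$$I_t\le\langle\mathbf w_{t-L},\mathbf I_t\rangle+\sum_{k=t-L-\tau+1}^{t-L}s_k.\tag{10}$$
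Suppose $q_r>0$ for some $r$ in the range of this sum. Then $B_r=0$, and (10) follows from Proposition 4.1 and $B_k\le B_{k-1}+s_k$.

Otherwise nothing arrives in periods $t-\tau+1,\dots,t$. If $t\le\tau$, nothing has ever arrived. If $t>\tau$, the stock $I_{t-\tau}\le D$ is exhausted by Assumption 1. In both cases $I_t=0$, which proves (10).

*The delay in the weights.* Fix a simulated policy $i$ and a period $k$. Put $a_k=y^i_k$, and $a_r=q^i_{r-L}$ for $k<r\le k+L$. These numbers sum to $P^i_k\le D$. For $k\le t\le\min\{k+L,T\}$, unrolling the inventory recursion gives
$$I^i_t=\max_{k\le j\le t}\Big(\sum_{r=j}^t(a_r-\tilde d_r)\Big)^+ .$$
A sum with at least $\tau$ terms is nonpositive. Hence $I^i_t\le\sum_{r=\max\{k,\,t-\tau+1\}}^t a_r$, and so
$$\sum_{t=k}^{\min\{k+L,T\}}I^i_t\le\tau D.$$
Together with (5), this yields
$$\sum_{t=1}^T\langle\mathbf w_{t-L}-\mathbf w_t,\mathbf I_t\rangle=\sum_{k=1}^T\Big\langle\mathbf w_{k-1}-\mathbf w_k,\sum_{t=k}^{\min\{k+L-1,T\}}\mathbf I_t\Big\rangle\le\tau S.$$

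Summing (10) now gives $\sum_tI_t\le\sum_t\langle\mathbf w_t,\mathbf I_t\rangle+2\tau S$. Combining this with (9) completes the proof. ∎

We next record the properties of the losses. Let $\Lambda^i=\sum_{t\le T}\ell^i_t$.

**Proposition 4.3.** For all $i$ and $t$,
$$0\le\ell^i_t\le(h+b)D,\qquad 0\le\Delta^i_t-\Gamma^i_t\le D.$$
Moreover, $\min_i\Lambda^i\le\kappa DT$.

*Proof.* There are no sales in periods $t\le L$, so $\Delta^i_t=\Gamma^i_t=0$ there. For $t>L$, (1) and (2) give
$$Z^i_t\le\min\{Z^i_{t-1}+\tilde d_t,\;Z^i_{t-L-1}+D\},$$
with equality for $i=\top$. Hence
$$\Delta^i_t\ge\min\{\Delta^i_{t-1},\Delta^i_{t-L-1}\}\ge\Gamma^i_{t-1},$$
and therefore $\Gamma^i_{t-1}\le\Gamma^i_t\le\Delta^i_t$.

For $t-L-1\le r\le t$, (2) gives $\Delta^i_t-\Delta^i_r\le Z^\top_t-Z^\top_r\le D$. Thus $\Delta^i_t\le\Gamma^i_{t-1}+D$. Since $0\le I^i_t\le D$, both ranges follow.

Finally, $\Gamma^\top_t=0$ gives $\Lambda^\top\le hDT$. Iterating (2) gives $Z^\top_T\le D\lfloor T/(L+1)\rfloor$, so $\Lambda^\bot\le bZ^\top_T\le bDT/(L+1)$. ∎

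*Proof of Theorem 4.1.* Admissibility is part of Proposition 4.1.

Let $\hat\Lambda=\sum_t\langle\mathbf w_t,\boldsymbol\ell_t\rangle$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have for every $i$
$$-\eta\Lambda^i-\log M\le\sum_t\log\langle\mathbf w_t,e^{-\eta\boldsymbol\ell_t}\rangle\le-\eta\hat\Lambda+\tfrac12\eta^2(h+b)D\hat\Lambda .$$
By Proposition 4.3 and the condition on $\eta$, it follows that
$$\hat\Lambda-\Lambda^i\le\frac{\log M}\eta+\tfrac12\eta cD\hat\Lambda,\qquad \hat\Lambda\le2\kappa DT+\frac{2\log M}\eta.\tag{11}$$
Also $w^i_{t+1}\ge w^i_t(1-\eta\ell^i_t)$. Hence $s_{t+1}\le\eta D\langle\mathbf w_t,\boldsymbol\ell_t\rangle$ and $S\le\eta D\hat\Lambda$.

Substitute $-o^i_t=\Delta^i_t-\Delta^i_{t-1}-o^\top_t$ in Proposition 4.2, and apply (6) to $\boldsymbol\Delta_t-\boldsymbol\Gamma_t$. This gives
$$V(\mathrm{firm};d)\le\hat\Lambda-bZ^\top_T+bD+3cS.$$
If $\pi$ is monotone, or if $\tilde d=d$, then
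$$V(\pi;d)\ge V(\pi;\tilde d)=h\sum_tI^\pi_t+b\Delta^\pi_T-bZ^\top_T\ge\Lambda^\pi-bZ^\top_T.$$
Subtracting, we find
$$V(\mathrm{firm};d)-V(\pi;d)\le\frac{\log M}\eta+\tfrac72\eta cD\hat\Lambda+bD.$$
The second inequality in (11), together with $\log M>1$, gives (4). The stated choice of $\eta$ gives the final bound because $2\sqrt7<6$. ∎

Discretization now answers the two questions in the introduction.

**Corollary 4.1.** Suppose Assumption 1 holds and demand is censored. Algorithm 1, run on a finite subclass, attains
$$\mathcal R(T)=\mathcal O\big(D\sqrt{\kappa cT\beta}+cD\beta\big)$$
in each of the following cases.

(i) The lead time is zero, and the targets are $\theta^\top\phi(x_t)$ clipped to $[0,D]$, where $\theta\in\mathbb R^K$, $\|\theta\|_2\le R$ and $\|\phi(x_t)\|_2\le1$. Here $\beta=K\log(3+2RT/D)$.

(ii) The lead time is arbitrary, and the class consists of all base-stock levels in $[0,D]$. Here $\beta=\log(T+3)$, and each period takes $\mathcal O((L+1)T)$ arithmetic operations.

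*Proof.* The cost in period $t$ is $(h+b)$-Lipschitz in $y_t$. By Theorem 4.1 and Proposition 1, it suffices to find a subclass that approximates every trajectory $(y_t)$ uniformly within $D/T$.

(i) Take a $(D/T)$-net of the parameter ball with at most $(1+2RT/D)^K$ points. The recursion $y_t=\max\{g_t,(y_{t-1}-d_{t-1})^+\}$ does not enlarge a uniform error in the targets.

(ii) Take the levels $jD/T$ for $0\le j\le T$. We use a standard sample-path comparison (see Janakiraman and Roundy [2004]). For levels $g\le g'$, induction gives $q_t\le q'_t$, $y_t\le y'_t$ and $I_t\le I'_t$. Since $y_t+\sum_{r=t-L+1}^tq_r=g$, and likewise for $g'$, we get $0\le y'_t-y_t\le g'-g$. ∎

The leading term in Theorem 4.1 cannot be improved in any parameter.

**Theorem 4.2.** There is an absolute constant $c_0>0$ with the following property. Fix $h,b,D,L$, an integer $\tau\ge2(L+1)$ and $N\ge2$. For all sufficiently large $T$ there is a class of at most $N$ policies such that every randomized algorithm has
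$$\mathbb E[\mathcal R(T)]\ge c_0D\sqrt{\kappa\,c\,T\log N}$$
on some instance that satisfies Assumption 1 and at which all the policies are monotone. This holds even if lost sales are observed. For $L=0$, the policies can be taken to be contextual order-up-to policies.

*Proof.* We draw the instance at random. Demand occurs only in the periods $j(L+1)$ for $1\le j\le T'=\lfloor T/(L+1)\rfloor$, which we call *slots*. Put $H=h(L+1)$ and $k=\lfloor\tau/(L+1)\rfloor\ge2$. Carrying one unit from a slot to the next costs $H$. Assumption 1 holds if every $k$ consecutive slots have total demand at least $D$. The context lists the period and all earlier demands.

The slots are grouped into independent *trials*. Each trial succeeds with probability $A/(A+b)$, where $A$ and a stake $\delta$ are chosen as follows.

- **Case $b\ge H(k-1)$.** Set $A=H$ and $\delta=D/2$. A trial is one slot, with demand $D$ on success and $D/2$ on failure.
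- **Case $b<H(k-1)$.** Set $A=H(k-1)$ and $\delta=D$. A success is one slot with demand $D$. A failure is $k-1$ slots with demand $0$, followed by one slot with demand $D$.

Let $X_j=b$ if trial $j$ succeeds and $X_j=-A$ otherwise. Then $X_j$ has mean zero and variance $Ab$.

Let $\mu$ be the mean number of slots in a trial. Put $n=\lfloor\log_2N\rfloor$ and $m=\lfloor T'/(2n\mu)\rfloor$. We run $nm$ trials, stopping early if at most $k$ slots remain when a trial is due to begin. All remaining slots have demand $D$. Assumption 1 always holds. By Chebyshev's inequality, early stopping has probability $\mathcal O(1/T)$ with the other parameters fixed.

Consider any admissible trajectory. If it has stock $y$ on hand at the first slot of trial $j$, put $z_j=(y-D+\delta)^+\in[0,\delta]$. The contribution of that trial to $-V$ is at most $bD/2+z_jX_j$ in the first case. It is at most $bD\,\mathbf 1\{\text{failure}\}+z_jX_j$ in the second. Each remaining slot contributes at most $bD$. Thus
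$$-V\le F+\sum_jz_jX_j,\tag{12}$$
where $F$ depends only on the demands, and $z_j=0$ for trials that are not run. The firm chooses $z_j$ before seeing $X_j$, so $\mathbb E[-V(\mathrm{firm};d)]\le\mathbb E F$.

Split the trials into $n$ groups of $m$. The class has one policy for each way of assigning a common value $z_j\in\{0,\delta\}$ to each group. Such a policy orders only for arrival at slots. It brings the stock to $D-\delta+z_j$ at the start of trial $j$. It brings the stock to $D$ at slots whose demand is known to be $D$, and it orders nothing else. These levels are always attainable, and (12) holds with equality.

The orders of these policies are functions of the context and are never truncated. They are therefore monotone by Proposition 1(ii) with $\alpha=0$. For $L=0$, the same trajectories arise from order-up-to policies.

The best policy collects the positive part of each group's sum of the $X_j$. Early stopping changes the expectation by $\mathcal O(1)$. The central limit theorem and uniform integrability give
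$$\mathbb E[\mathcal R(T)]\ge\delta n\,\mathbb E\Big(\sum_{j\le m}X_j\Big)^+-\mathcal O(1)=(1-o(1))\sqrt{\frac{nT'}{4\pi}\cdot\frac{\delta^2Ab}\mu}.$$

In the first case, $\mu=1$ and $b+Hk\le3b$. In the second, $\mu\le1+b/H$ and $b+Hk\le3A$. In both cases,
$$\frac{\delta^2Ab}\mu\ge\frac{D^2}{12}\min\{H,b\}\,(b+Hk)\ge\frac{D^2}{24}(L+1)\,\kappa c.$$
This proves the bound on average over instances, and hence for some instance. ∎

### 4.2 Non-monotone Policies

Proposition 1 leaves out contextual order-up-to policies with $L>0$. Such a policy can turn a demand that the firm did not see into an order, and so store that demand in its pipeline. We use this to make the policy compute a conjunction of hidden bits, which partly predicts their parity. The use of parity shares with conjunctive reconstruction is borrowed from visual secret sharing [Naor and Shamir, 1994].

**Theorem 4.3.** Let $b=1$ and $D=2$. For infinitely many $T$ there are $h\le1$, $L$ and $\tau$ with
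$$\max\{L,\tau,1/h\}\le2^{4\sqrt{\log_2T}},$$
and a class of $N\le T$ order-up-to policies whose targets depend only on the calendar, with the following property. Every randomized algorithm that observes only its sales has
$$\mathbb E[\mathcal R(T)]\ge T\cdot2^{-6\sqrt{\log_2T}}$$
on some instance that satisfies Assumption 1. Consequently, for no $\gamma>0$ is there a bound $\mathrm{poly}(L,\tau,1/h,\log N)\,T^{1-\gamma}$ against contextual order-up-to policies.

*Proof.* Fix $m\ge3$ and put
$$n=2^m,\quad L=2n,\quad W=4mn^2,\quad h=1/W,\quad\tau=L+W,\quad N=n^m,\quad J=N/(8n).$$

*The demands.* The horizon consists of $J$ independent episodes. Each has $m$ ordinary blocks of $2L$ periods, followed by a final block of $L+W$ periods. We number periods within their block. The context is the position within the episode.

Each episode draws independent fair bits $\xi_{i,j}$ for $i\in[m]$ and $j\in[n]$, and one further bit $\sigma$.

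- In ordinary block $i$, demand is $0$ before period $L$. It is $2$ in periods $L,L+2,\dots,2L$. It is $2-\xi_{i,j}$ in period $L+2j-1$.
- In the final block, demand is $\sigma$ in period $L$, it is $2$ in period $L+W$, and it is $0$ otherwise.

Every $\tau$ consecutive periods include a demand of $2$, so Assumption 1 holds.

For $v\in[n]^m$, let $\mathbb P_v$ be the law under which, in every episode,
$$\sigma=\sum_{i=1}^m(1-\xi_{i,v_i})\bmod 2.$$
Under the reference law $\mathbb P_0$, each $\sigma$ is an independent fair bit.

*The policies.* In ordinary block $i$, the policy $\pi_v$ has target $2$ in period $2v_i-1$ and target $1$ in period $L+2v_i$. It has target $2$ in period $W$ of the final block. All its other targets are zero.

Let $a_0=1$ and $a_i=a_{i-1}\xi_{i,v_i}$. We claim that block $i$ starts with nothing on hand and a single outstanding order of size $1-a_{i-1}$, due in one of its periods $2,\dots,L$. This holds for $i=1$ when the episode starts empty.

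Assume the claim for an ordinary block $i$. In period $2v_i-1<L$, the position is $1-a_{i-1}$, so the policy orders $1+a_{i-1}$. The older order is sold in period $L$. The new order arrives in period $L+2v_i-1$ and leaves
$$\big(1+a_{i-1}-(2-\xi_{i,v_i})\big)^+=a_i$$
on hand. In the next period the policy orders $1-a_i$, and the leftover is sold. That order is due in period $2v_i$ of the next block. This proves the claim, including for the final block.

Thus $\pi_v$ sells $2$ units in each ordinary block, and it has $1-a_m$ units on hand in period $L$ of the final block. Its holding cost before that period is at most $hmL=1/(2n)$. Each of these $1-a_m$ units earns $1$ if $\sigma=1$, and costs $hW=1$ otherwise. The policy then sells $2$ units in the last period and ends the episode empty.

Under $\mathbb P_v$ the bit $\sigma$ is fair, and $a_m=1$ implies $\sigma=0$. Hence
$$\mathbb E_v[(1-a_m)(2\sigma-1)]=\mathbb P_v(a_m=1)=1/n,$$
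and so
$$\mathbb E_v[-V(\pi_v;d)]\ge J(2m+2)+\frac J{2n}.\tag{13}$$

*The firm's profit.* Fix the firm's random seed. By (2), it sells at most $2$ units in each ordinary block, and at most $2$ in the last period of an episode. In episode $e$, let $z_e=\min\{y,1\}$, where $y$ is its stock in period $L$ of the final block. If $\sigma_e=1$, it sells $z_e$ in that period. If $\sigma_e=0$, it pays at least $hWy\ge z_e$ for holding. Therefore
$$-V(\mathrm{firm};d)\le J(2m+2)+X,\qquad X=\sum_{e=1}^Jz_e(2\sigma_e-1).\tag{14}$$
We have $|X|\le J$. Also $\mathbb E_0X=0$, because $z_e$ is fixed before $\sigma_e$ is seen.

*The firm's information.* Say that the firm *reads* $\xi_{i,j}$ if its stock in period $L+2j-1$ of block $i$ exceeds $1$. If it does not read the bit, it sells all its stock whatever the bit's value. If it does read the bit, it sells at least one unit. By (2), its stock is then at most $1$ for the next $L$ periods. So the firm reads at most one bit in each block.

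Let $\mathcal H_v$ be the event that in some episode the firm reads all of $\xi_{1,v_1},\dots,\xi_{m,v_m}$. An episode can do this for at most one $v$, so
$$\sum_v\mathbb P_0(\mathcal H_v)\le J.$$

Define the *transcript* to be the positions and values of all bits read, together with all the bits $\sigma_e$. It determines the firm's trajectory, and hence $X$ and $\mathcal H_v$. By induction over time, a feasible transcript occurs exactly when the bits it lists take the listed values.

If a transcript lies outside $\mathcal H_v$, then in each episode it omits some bit $\xi_{i,v_i}$. The listed bits are then independent and fair under $\mathbb P_v$, as they are under $\mathbb P_0$. The two laws therefore agree on every transcript outside $\mathcal H_v$. It follows that $\mathbb P_v(\mathcal H_v)=\mathbb P_0(\mathcal H_v)$ and $\mathbb E_vX\le2J\,\mathbb P_0(\mathcal H_v)$. Averaging over $v$ gives
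$$\frac1N\sum_v\mathbb E_vX\le\frac{2J^2}N=\frac J{4n}.$$

*The regret.* Combine this with (13) and (14), and average over the seed. Some instance has expected regret at least $J/(4n)$.

The episode length lies between $4mn^2$ and $8mn^2$. Hence $T\ge n^m=2^{m^2}$, which gives $N\le T$ and $m\le\sqrt{\log_2T}$. Finally,
$$\frac J{4n}\ge\frac T{32mn^3}\ge T\,2^{-6m},\qquad \max\{L,\tau,1/h\}\le8mn^2\le2^{4m}.\qquad∎$$

In this construction $c\le3$ and $\kappa\le1$. With observed lost sales, Theorem 4.1 therefore gives regret $\mathcal O(\sqrt{T\log T})$ against the same class on the same instances. The gap is caused by censoring alone.

## 5 Conclusion

We determined the minimax regret of competing with monotone inventory policies under arbitrary censored demand. The algorithm treats stockouts optimistically, averages the simulated orders, and uses a queue to keep that average feasible. It gives $\sqrt T$ regret, up to logarithmic factors, against feature-based targets with immediate delivery and against base-stock levels with any lead time. No comparable guarantee exists for contextual targets with general lead times.

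Two questions remain. The algorithm enumerates its policy class, so Corollary 4.1(i) takes time exponential in the number of features, and we do not know whether this is necessary. Theorem 4.3 uses a slowly growing lead time and the capacity shared by the firm and its benchmarks. It does not determine the regret exponent at a fixed positive lead time, or for a firm with extra capacity.
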